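\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ex}{ex}

\title{Just Below the Random 3-SAT Threshold, \\
Bounded-Depth Heuristics Fail \\ in Their First $\eps n$ Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k\geq 3$, a depth $r$ and $\eps>0$. We prove that on some interval of
densities just below the satisfiability threshold of random $k$-SAT, every
heuristic that exhausts the pure-literal rule and then sets variables by
inspecting depth-$r$ neighborhoods makes, with high probability, an
irreparable error within its next $\eps n$ moves. We deduce that,
sufficiently close to the threshold, Davis--Putnam search (pure literals
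first, no restarts or learning) with any literal-degree selection rule takes
exponential time on satisfiable random 3-SAT, with probability as close to~1
as we like. The intervals are not explicit.
\end{abstract}

\section{Introduction}
How close to the $k$-SAT phase transition can a greedy algorithm get?
Let $F(n,cn)$ consist of $\lfloor cn\rfloor$ independent, uniformly random,
proper $k$-clauses on $n$ variables. For every $k\geq 3$ there is a constant
$c_k$ such that $F(n,cn)$ is a.a.s.\ (asymptotically almost surely)
satisfiable if $c<c_k$ and unsatisfiable if $c>c_k$. After the work of
Friedgut~\cite{Fr}, and of Ding, Sly and Sun~\cite{DSS} for large~$k$, this
was proved by Carenini~\cite{Car}; see \cite{Gam,Pan} for other proofs.
The predicted value of $c_3$ is about $4.267$~\cite{MMZ}, and
Vorobyev~\cite{Vor} gives an upper bound of $4.268$.

The classical lower bounds on $c_3$ come from heuristics that set one
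variable after another. The pure-literal rule gives $1.63$~\cite{BFU}, the
shortest-clause rule $3.003$~\cite{FS}, and the optimized ``myopic'' rules of
Achlioptas and Sorkin $3.26$~\cite{AS}. Using the degrees of literals,
Hajiaghayi and Sorkin~\cite{HS} and Kaporis, Kirousis and Lalas~\cite{KKL}
reached $3.52$. Two ways forward are proposed in~\cite{HS}. One is to let
the selection rule see more, for instance degrees in 2-clauses and 3-clauses
separately, and to optimize it. The other is to use such a rule inside a
Davis--Putnam backtracking search.

Limits to such programs are known mainly for large~$k$.
Coja-Oghlan~\cite{CO} and Hetterich~\cite{Het} showed that decimation guided
by belief propagation or by survey propagation fails well below $c_k$, and
Bresler and Huang~\cite{BH} did the same for low-degree polynomials.
For $k=3$, Achlioptas, Beame and Molloy~\cite{ABM} proved exponential lower
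bounds for backtracking with certain myopic rules, and Achlioptas and
Menchaca-M\'endez~\cite{AMM} brought these into the provably satisfiable
range, above density $2.78$ for ordered branching and $3.1$ for the
shortest-clause rule. These two proofs follow the trajectory of a given rule,
and need the reduced formula to stay uniform given its numbers of clauses.
Alekhnovich, Hirsch and Itsykson~\cite{AHI} allow rules that see degrees, but
their formulas encode linear systems.

\section{Result, significance, and open problems}
A \emph{depth-$r$ heuristic} first exhausts the pure-literal rule. It then
makes \emph{moves}, each setting one variable. The variable and its value may
depend in any way on the depth-$r$ views of all variables in the reduced
formula, on everything seen earlier, and on random coins.
Section~\ref{sec:alg} has the precise definitions.

\begin{theorem}\label{thm:heur}
For all $k\geq3$, $r\geq1$ and $0<\eps<1/2$ there is $\delta>0$ with the
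following property. For each fixed $c\in(c_k-\delta,c_k)$ and each depth-$r$
heuristic, a.a.s.\ $F(n,cn)$ is satisfiable, but every assignment that agrees
with the first $\lceil\eps n\rceil$ moves violates at least $\delta n$
clauses.
\end{theorem}

\begin{theorem}\label{thm:dp}
For each $k\geq3$ there is $\kappa>0$ such that for every $\zeta>0$ there is
$\delta>0$ with the following property. For each fixed
$c\in(c_k-\delta,c_k)$ and each literal-degree rule, the Davis--Putnam
algorithm of Section~\ref{sec:alg} visits at least $2^{\kappa n}$ nodes on
$F(n,cn)$ with probability at least $1-\zeta-o(1)$.
\end{theorem}

These results bear on both proposals of~\cite{HS}.

First, $\delta$ is the same for all heuristics of a given depth. Whatever the
optimal literal-degree rule may be, the bound it gives is strictly less
than~$c_3$. The same holds for rules that, once the pure literals are gone,
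run a fixed number of rounds of belief or survey propagation and then select
a variable in any way at all, say the most biased one. No limit is placed on
memory or computation, and no stability under changes of the input is assumed.

Second, the damage is done at the start, so handing the reduced formula to an
exact solver does not help. This is why backtracking is slow.
Theorem~\ref{thm:dp} covers the rule of~\cite{HS}, all its 4-parameter
refinements, and classical branching rules such as Jeroslow--Wang and MOMS.

We do not compute $\delta$. The value the proof gives is tiny and depends on
$r$ and $\eps$, and nothing here improves the number $3.52$. It would be
interesting to have an explicit density, well below $4.267$, at which all
literal-degree rules fail. We also do not know whether Theorem~\ref{thm:dp}
extends to deeper rules, to restarts, or to clause learning.

\section{Algorithms}\label{sec:alg}
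The \emph{factor graph} of a formula has a node for each variable and each
clause, and a signed edge for each occurrence of a literal. Distances refer
to this graph. For an edge $e$ with an end $w$, define the \emph{branch}
$t_j(e,w)$ recursively: $t_0(e,w)$ is the sign of~$e$, and $t_{j+1}(e,w)$ is
the sign of $e$ together with the multiset of branches $t_j(e',w')$ over the
other edges $e'=ww'$ at~$w$. The \emph{depth-$r$ view} of a variable $x$ is
the multiset of the $t_r(e,C)$ over its edges $e=xC$. Thus a depth-1 view
includes the degrees of $x$ and $\bar x$ in clauses of each length, and a
depth-2 view includes the degrees of the neighboring variables.

{\small
\begin{tabbing}
1233\=1233\=4566\=\kill
{\bf Depth-$r$ heuristic}\\
{\em Input:} \>\> A $k$-CNF formula $F$.\\
1 \> apply the pure-literal rule exhaustively, leaving the \emph{core} $K$\\
2 \> {\bf while} some variable of $K$ is unset\\
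3 \>\> list each unset variable with its depth-$r$ view in the reduced formula\\
4 \>\> {\bf choose} an unset literal of $K$, using all lists so far and random coins\\
5 \>\> {\bf set} it True and reduce the formula
\end{tabbing}
}
\noindent
Unit propagation is one way of making the choice in line~4.
We call the variables and clauses outside $K$ the \emph{mantle}.

A \emph{literal-degree rule} sees only how often each literal occurs in
clauses of each length; it too may use memory and coins. The corresponding
\emph{Davis--Putnam algorithm} performs line~1 and then searches depth-first.
At each node it backtracks if there is an empty clause, and otherwise
satisfies a unit clause (chosen by the rule) if there is one. Failing both,
the rule picks a literal, which is tried True and then False. The second
branch may be skipped if the literal is pure. There are no restarts and no
learned clauses.

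We prove Theorem~\ref{thm:heur} for a stronger kind of algorithm. Cut each
edge of $K$ into two half-edges, an \emph{occurrence} at the variable and a
\emph{slot} at the clause, and number the occurrences of each literal at
random. Give both halves of an edge $e=xC$ the \emph{color}
$(t_r(e,x),t_r(e,C))$, computed in~$K$. A \emph{depth-$r$ prober} is told the
whole mantle, the nodes of~$K$, and their half-edges with their colors. It may
then adaptively \emph{probe} half-edges to learn their partners. Finally it
\emph{commits} to some literals of $K$, on distinct variables.

\begin{theorem}\label{thm:probe}
For all $k\geq 3$ and $r\geq1$ there is $\eps_0>0$ such that for every
$\eps>0$ there is $\delta>0$ with the following property. Fix
$c\in(c_k-\delta,c_k)$ and a depth-$r$ prober that makes at most $\eps_0n$
probes and commits to at least $\eps n$ literals. Then a.a.s.\ every
assignment making these literals True violates at least $\delta n$ clauses of
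$F(n,cn)$.
\end{theorem}

Theorem~\ref{thm:heur} follows. A prober can simulate a heuristic by probing
the ball of radius $2r+4$ around each variable that is set, since a variable
farther than $r+2$ from all set variables keeps its original view. We may
assume $\eps$ is small, and then by fact (F2) below $\lceil \eps n\rceil$
moves need at most $\eps_0n$ probes. For $r=1$ the simulation also works
without line~1, provided only moves on core variables are counted, because
the prober knows the mantle.

\section{Analysis}\label{sec:ana}
Let $\cost(H)$ be the least number of constraints of $H$ violated by an
assignment. The proof has two halves. Near the threshold, a few extra random
clauses make the cost linear, even if they are very long. On the other side,
a positive fraction of the prober's commitments fall into ``traps'', where a
commitment does at least a fixed fraction of the harm of an extra long clause.
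Trading one perturbation against another in this way goes back to Aizenman
and Grimmett~\cite{AG}.

\subsection{Preliminaries}
From now on the $k$ literals of each clause of $F$ are independent and
uniform. All clauses are proper with probability bounded away from~0, so our
conclusions transfer to the standard model. Since $c_k\geq c_3\geq3.52$
\cite{HS,KKL}, we may assume $3.5\leq c\leq c_k$. All constants are uniform
over this range.

Let $\mu$ be the largest root of $\mu=\frac{kc}{2}(1-e^{-\mu})^{k-1}$. Then
$\mu\geq1.73k$, because $1.75\,(1-(k-1)e^{-1.73k})\geq1.73$.
We use two standard facts.

\begin{itemize}
\item[(F1)] A.a.s.\ $K$ has $N\sim(1-e^{-\mu})^2n$ variables and
$M\sim c(1-e^{-\mu})^kn$ clauses~\cite{Mol}. Given the mantle, $K$ is uniform
among the formulas of this size in which every literal occurs. So its literal
degrees are independent Poisson variables of parameter $\mu+o(1)$,
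conditioned to be positive and then conditioned on their sum (an event of
probability $\Theta(n^{-1/2})$). Given the degrees, occurrences are matched
to slots uniformly.
\item[(F2)] The frequencies of neighborhoods of fixed radius in $F$ and in
$K$ converge in probability to those of the corresponding Galton--Watson
trees. For each $d$ and $\beta>0$ there is $\beta'>0$ such that a.a.s.\ every
set of at most $\beta'n$ nodes of $F$ has at most $\beta n$ nodes within
distance~$d$.
\end{itemize}

The next two lemmas contain the calculations, and are proved in
Section~\ref{sec:calc}.

\begin{lemma}\label{lem:long}
There are $a_0>0$ and $\Lambda>1$, depending only on $k$, such that the
following holds for every $T\geq3$. If $c\geq c_k-\frac12(2\Lambda)^{-T}$,
and $W$ consists of $\lfloor2^{-T}n\rfloor$ random $T$-clauses independent of
$F$, then a.a.s.\ $\cost(F\wedge W)\geq a_0(2\Lambda)^{-6T}n$.
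\end{lemma}

For a set $V$ of variables, let $j_C$ count the slots of the clause $C$ that
hold variables of~$V$, and put $\ex(V)=\sum_C\max\{j_C-1,0\}$. A variable of
$V$ is \emph{tied} if one of its two literals occurs only in clauses with
$j_C\geq2$. Joining mantle variables that share a clause divides them into
\emph{mantle components}.

\begin{lemma}\label{lem:sparse}
There is $\eta>0$, depending only on $k$, with these properties.
\begin{itemize}
\item[(i)] A.a.s.\ $\ex(V)<1.2|V|$ in $F$ whenever $1\leq|V|\leq\eta n$.
\item[(ii)] For each $\sigma>0$ there is $\xi>0$ such that a.a.s.\ $K$ has no
set $V$ with $\sigma n\leq|V|\leq\eta n$, with $\ex(V)\geq|V|-\xi n$, and
with all but at most $\xi n$ of its variables tied.
\item[(iii)] For each $\sigma>0$ there is $h$ such that a.a.s.\ at most
$\sigma n$ variables lie in mantle components that meet more than $h$ clauses.
\end{itemize}
\end{lemma}

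The formula in \cite{HS} is uniform given its degrees. The analogue for
colors is in the spirit of Bordenave and Caputo~\cite{BC}.

\begin{lemma}\label{lem:unif}
Given the mantle, the colors, and any adaptively revealed edges, the remaining
half-edges of $K$ are matched uniformly, subject to partners having equal
colors.
\end{lemma}

\begin{proof}
By (F1) it suffices to show that every color-respecting matching reproduces
the given colors. Each half-edge has an inner branch, at its own node, and an
outer branch, at its partner's node. These are reproduced at depth~0. Suppose
they are at depth $j<r$. An inner branch of depth $j+1$ is built from outer
branches of depth $j$, so it is reproduced. An outer branch of depth $j+1$ is
the inner branch of the new partner. It can be read from that partner's
color, which is the color of the old partner.
\end{proof}

Given an integer $\Delta$, a \emph{tame tree} is an infinite $k$-CNF whose
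factor graph is a tree and whose literal degrees all lie in $[1,\Delta]$. The
\emph{kind} of a node is the multiset of colors of its half-edges. A color or
kind is \emph{tame} if it occurs in a tame tree. Finitely many are tame, and
by (F2) there is $p_0>0$ such that a.a.s.\ $K$ has at least $p_0n$ nodes of
each tame kind.

We now fix constants, in the following order, so that the stated bounds hold
a.a.s. Put $R=r+1$ and $\theta=\frac12(2\Lambda)^{-6}$.
\begin{enumerate}
\item Take $h\geq1$ from Lemma~\ref{lem:sparse}(iii) with $\sigma=\theta/4$,
and put $R^*=4h+4R$.
\item Take $\beta\leq\eta$ such that at most $\theta n/4$ variables are within
distance $R^*$, in $F$, of any set of $\beta n$ edges.
\item Take $\Delta>h$ such that at most $\beta n/3$ edges have untame colors,
and all but $\theta n/4$ variables have an $R^*$-ball in $F$ that is a tree
with all literal degrees less than~$\Delta$.
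\item Put $\eps_0=\min\{\beta/3,\,p_0/10\}$.
\end{enumerate}

\subsection{Collars, gadgets, and traps}
A \emph{collar} at a core variable $x$ is its ball of radius $R$ in $K$,
provided that this ball is a tree, its edges are revealed, and the half-edges
leaving it are unrevealed. We call the latter \emph{loose}. The \emph{shape}
of the collar is the signed tree obtained by attaching to each loose half-edge
the outer branch recorded in its color. The shape determines the colors of the
loose half-edges, and since $R>r$ these colors involve no edge at~$x$.

A shape is \emph{admissible} if it occurs in a tame tree at a variable whose
literals both have degree less than~$\Delta$. We fix one \emph{symmetric}
shape, in which each literal of $x$ occurs once, and the two subtrees at $x$
are identical except for the sign of their first edge.

A \emph{gadget} is a constraint that is a disjunction of $L$ \emph{terms}.
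Each term is either a literal or a conjunction of between 1 and $h$ clauses of
length $k-1$. The variables involved are distinct core variables, with
disjoint collars of admissible shapes. The \emph{type} of a gadget records its
signed Boolean form and these shapes. For given $L$ there are finitely many
types.

A \emph{trap} for a literal $\ell$ is a finite revealed subtree of $K$, rooted
at the variable of~$\ell$. It has \emph{wire} edges and \emph{escape} edges,
and grows by these rules.
\begin{itemize}
\item At a clause entered by a wire edge, all other edges are wire edges.
\item At a clause entered by an escape edge, one other edge is an escape edge.
\item At a variable entered by a wire edge that is an occurrence of~$a$, one
or more occurrences of $\bar a$ are wire edges, and all other occurrences of
$a$ are escape edges. The root follows this rule with $a=\ell$ and no entering
edge.
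\item At a variable entered by an escape edge that is an occurrence of~$a$,
all occurrences of $\bar a$ are escape edges.
\end{itemize}
Growth stops at certain variables other than the root, the \emph{terminals}.
We identify a terminal with the literal by which it is entered, and we ignore
the entering edge in defining its collar. Traps have two properties.
\begin{itemize}
\item[(T1)] If $\ell$ is True and the clauses of the trap are satisfied, then
so is the formula on the wire terminals obtained by reading the wire's clause
nodes as $\vee$ and its variable nodes as~$\wedge$.
\item[(T2)] Any assignment making all escape terminals True can be changed, on
the nonterminal variables of the trap, so as to satisfy all clauses of the
trap without violating any further clause of~$K$.
\end{itemize}
The first is immediate by induction along the wire. For the second, set $a$
False in the third rule and True in the fourth. Each wire clause is then
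satisfied through its entering edge, and each escape clause through its
outgoing edge. Every literal just made False occurs only in clauses of the
trap.

A trap \emph{has type $\tau$} if its terminals have collars, disjoint from one
another and from the rest of the trap, such that the escape terminals have the
symmetric shape, and the formula in (T1) is a copy, shapes included, of the
disjunction of the first one or more terms of~$\tau$. Disjointness of traps and
gadgets always includes their collars.

\subsection{Finding traps}
\begin{lemma}\label{lem:find}
There are $L$, $Q$ and $\gamma>0$, depending only on $k$, $r$ and $\eps$, such
that a.a.s.\ the following can be done once the prober stops. Revealing at
most $\beta n$ edges in all, we find for each gadget type with $L$ terms at
least $\gamma n$ traps of that type for committed literals. These traps are
all disjoint, and each has at most $Q$ nodes.
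\end{lemma}

\begin{proof}
Reveal all edges of untame color, and let $Z$ be the set of edges now known,
so $|Z|\leq2\beta n/3$. We first grow \emph{partial traps} inside $Z$, using
one wire edge out of each wire variable, and stopping at unrevealed
half-edges.

\emph{Wires stop quickly.} Let $A_0$ be the set of literals whose variables
meet~$Z$. Let $A_{j+1}$ consist of the literals $a$ such that every occurrence
of $\bar a$ is in $Z$, and shares its clause with another edge of $Z$ that is
an occurrence of a literal in~$A_j$. Every literal occurs in $K$, so
$A_1\subseteq A_0$ and the sets decrease. From a literal outside $A_j$ we can
grow a wire that stops within distance~$2j$.

Take $\xi$ from Lemma~\ref{lem:sparse}(ii) with $\sigma=\eps/4$. For some
$j\leq2/\xi$ we have $|A_j\setminus A_{j+1}|\leq\xi n$. Let $V$ be the set of
variables of~$A_j$; all but $\xi n$ of them are tied. Give $a\in A_j$ weight
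$1/2$ if $\bar a\in A_j$, and weight 1 otherwise, so that the total is $|V|$.
For each $a\in A_{j+1}$, put its weight on one slot holding~$\bar a$.

A clause $C$ that receives any weight receives at most $j_C-1$. This is clear
if one of its $V$-slots is unweighted, so suppose all are weighted. Each
weighted slot is accompanied by another slot holding a literal of $A_j$. So at
least two slots hold such literals, and each of them has weight~$1/2$.
It follows that $\ex(V)\geq|V|-\xi n$, and hence $|V|<\eps n/4$. Put
$D_1=\lceil2/\xi\rceil$.

\emph{Escapes stop quickly.} Let $B_0=Z$. Let $B_{j+1}$ consist of the edges
$e\in Z$ such that every other edge of the clause of $e$ is in $Z$, and is an
occurrence of a literal whose complement has an occurrence in~$B_j$. These
sets also decrease. An escape started along an edge outside $B_j$ can be made
to stop within distance~$2j$.

Given $\xi'>0$, take $j\leq1/\xi'$ with $|B_j\setminus B_{j+1}|\leq\xi'n$. Let
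$A$ be the set of literals with an occurrence in $B_j$, let $V$ be its set of
variables, and weight $A$ as before. Put the weight of each literal on one of
its own occurrences in $B_{j+1}$, if there is one. A clause receiving weight
has $j_C=k$. It receives at most $k/2$, since if it has two or more weighted
slots then each has weight~$1/2$. Thus
\[
\ex(V)\geq\tfrac{2(k-1)}{k}\,(|V|-\xi'n)\geq\tfrac43\,(|V|-\xi'n),
\]
and Lemma~\ref{lem:sparse}(i) gives $|V|\leq10\xi'n$. By (F2) we may choose
$\xi'$ so that at most $\eps n/4$ variables are within distance $2D_1$ of~$V$.

So at least $\eps n/2$ committed literals have growths that stop within a
bounded distance~$D$. By (F2), for at least half of them the ball of radius
$2D+2$ is a tree of bounded size. Greedy selection now gives $\Omega(n)$
disjoint partial traps, each with boundedly many nodes and half-edges. The
existence of such a family depends only on revealed information, and we choose
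one using only that information.

\emph{Completing the traps.} Each half-edge at which a partial trap stopped
has a tame color. Take a tame tree containing an edge of that color, and
continue the growth in this tree, again with one wire edge out of each wire
variable, until it first reaches variables at distance at least $r+3$. Let $L$
bound the total number of wire ends obtained for one partial trap. There is
always at least one.

The edges entering these end variables, and everything below them, can be
changed without affecting the starting color. Given a type $\tau$, we change
them as follows. Each escape end gets the symmetric shape. If the $i$th term
of $\tau$ is a literal, the $i$th wire end becomes a terminal with the
required sign and shape. If the term is a conjunction of $q\leq h$ clauses,
the $i$th wire end becomes a literal $a$ of degree~1, with $\bar a$ occurring
in $q$ wire clauses whose other literals are terminals with the required signs
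and shapes. The trees can be kept tame. This gives a blueprint, of bounded
size, for a trap of type~$\tau$. Let $Q$ bound the number of its nodes,
collars included.

Take $\gamma_0n$ partial traps, for a small constant $\gamma_0$, and share
them equally among the types. For each in turn, reveal the edges required by
its blueprint one at a time. Give up unless each edge leads to a node of the
prescribed kind that is \emph{untouched}: it has no revealed edge and is not
one of our roots. For small $\gamma_0$ we reveal at most $\eps_0n$ edges, and
at least $p_0n/2$ nodes of each tame kind stay untouched. By
Lemma~\ref{lem:unif}, each attempt succeeds with conditional probability at
least $(p_0/2kc_k)^Q$.

A revelation may hit an end of a waiting partial trap, or a loose half-edge of
a finished one, in which case we discard that trap. Each of the $O(\gamma_0n)$
revelations does so with probability $O(\gamma_0)$. So a.a.s.\ there are
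$O(\gamma_0^2n)$ discards, against $\Omega(\gamma_0n)$ successes of each type.
A small enough $\gamma_0$ proves the lemma.
\end{proof}

\subsection{Trading gadgets for commitments}
\begin{lemma}\label{lem:trade}
Suppose the revealed information exhibits disjoint gadgets and traps, the
traps having at most $Q$ nodes, with at least $2^Q$ times as many traps as
gadgets of each type. Let $G$ be the set of gadgets, and $U$ the set of unit
clauses $(\ell)$ at the roots of the traps. Then, conditionally on this
information,
\[
\E\cost(K\wedge U)\geq\E\cost(K\wedge G)-O(\sqrt n).
\]
\end{lemma}

\begin{proof}
We replace gadgets by unit clauses one type at a time, keeping the constraints
of the other types as a fixed background. Let the current type have gadgets
$G_1,\dots,G_g$. Write $\phi(s,t)$ for the expected cost when the first $s$
gadgets and the first $t$ unit clauses of this type are present. Let $H$ be
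that formula with the clauses of trap $t+1$ deleted, and let $\psi_t(s)$ be
its expected cost. Thus $0\leq\phi(s,t)-\psi_t(s)\leq Q$. We claim that for
$s<g$,
\begin{equation}\label{eq:step}
\phi(s,t+1)-\phi(s,t)\geq2^{-Q}\bigl(\psi_t(s+1)-\psi_t(s)\bigr).
\end{equation}

Let $\mathcal A$ be the event that every optimal assignment of $H$ violates
the formula that (T1) gives for trap $t+1$. Let $\mathcal B$ be the event that
some optimal assignment of $H$ makes all escape terminals of this trap True.
On $\mathcal B$, restoring the trap's clauses leaves the cost unchanged, by
(T2); the variables that (T2) alters are in no gadget and in no unit clause
present. On $\mathcal A$, restoring them and adding the trap's unit clause
raises the cost, by (T1). So the left side of \eqref{eq:step} is at least
$\Pr(\mathcal A\cap\mathcal B)$.

By Lemma~\ref{lem:unif}, a color-preserving permutation of the unrevealed
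occurrences and slots preserves the law of the matching. We use this twice.

First, at an escape terminal $y$, exchange corresponding loose half-edges of
the two halves of the collar. The new $H$ is the old one with $y$ complemented
and the two halves renamed. These involutions, one for each escape terminal,
commute and preserve~$\mathcal A$. Every orbit of the group they generate
meets $\mathcal B$, since we can complement exactly those escape terminals
that are False in a given optimal assignment. Hence
$\Pr(\mathcal A\cap\mathcal B)\geq2^{-Q}\Pr(\mathcal A)$.

Second, exchange the loose half-edges of each wire terminal's collar with
those of the corresponding collar of $G_{s+1}$. Neither the trap's clauses nor
$G_{s+1}$ belong to~$H$, so the effect on $H$ is just to exchange the names of
these collars. Hence $\Pr(\mathcal A)$ is the probability that every optimal
assignment of $H$ violates the disjunction of certain terms of $G_{s+1}$. This
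is at least the probability that every optimal assignment violates $G_{s+1}$
itself, which is $\psi_t(s+1)-\psi_t(s)$. This proves~\eqref{eq:step}.

To remove the difference between $\phi$ and $\psi$ we average. Let
$w=\lfloor\sqrt n\rfloor$. If $g\leq w$ we simply delete the gadgets.
Otherwise put $\Phi(s,t)=w^{-1}\sum_{0\leq j<w}\phi(s+j,t)$, and
\[
d(s,t)=\Phi(s+1,t)-\Phi(s,t)=\frac{\phi(s+w,t)-\phi(s,t)}{w}.
\]
Summing \eqref{eq:step} gives $\Phi(s,t+1)-\Phi(s,t)\geq2^{-Q}(d(s,t)-Q/w)$.
A unit clause raises the cost by 0 or 1, so $d(s,t+i)\geq d(s,t)-i/w$.
Therefore
\[
\Phi(s,t+2^Q)\geq\Phi(s+1,t)-(Q+2^Q)/w .
\]
Applying this $g-w$ times gives
$\Phi(0,2^Q(g-w))\geq\Phi(g-w,0)-O(\sqrt n)$. The two values of $\Phi$ are
within $w$ of $\phi(0,2^Q(g-w))$ and $\phi(g,0)$ respectively. Adding the
unused unit clauses cannot lower the cost.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:probe}}
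Run the prober and find the traps of Lemma~\ref{lem:find}. Let $T$ be a large
constant, and draw $W$ as in Lemma~\ref{lem:long}, independently of everything
so far. We convert nearly all clauses of $W$ into gadgets.

To a core literal $a$ we associate the term~$a$. Suppose instead that $a$ lies
in a mantle component that meets at most $h$ clauses, and that these clauses
form a tree. Root the tree at~$a$. We can make $a$ True, and use every other
variable of the component to satisfy its parent clause. Each remaining clause
has $k-1$ core literals as its children. The term of $a$ is the conjunction of
these $(k-1)$-clauses. Other literals have no term.

Reveal the balls of radius $R$ in $K$ around the variables of the terms of all
literals in~$W$. Call a position in $W$ \emph{usable} if
\begin{itemize}
\item its literal has a term;
\item the balls of that term are collars of admissible shapes, disjoint from
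one another, from the traps, and from the balls of all other positions; and
\item no other position holds a variable of the same mantle component.
\end{itemize}
A clause of $W$ with fewer than $L$ usable positions is \emph{rejected}. For
any other clause, form the disjunction of $L$ usable terms. This is a gadget,
unless some term is an empty conjunction, in which case it is always true and
we omit it. Let $G$ be the set of gadgets and $Y$ the number of rejected
clauses. Then
\begin{equation}\label{eq:convert}
\cost(F\wedge W)\leq\cost(K\wedge G)+Y .
\end{equation}
Indeed, take an optimal assignment of $K\wedge G$, and choose a true term in
each satisfied disjunction. Set the mantle components of the chosen terms as
above, and give all other components their pure-literal values. Every mantle
clause meets exactly one component, so all mantle clauses are satisfied.

Now $W$ has at most $T2^{-T}n$ positions. By (F2), for large $T$ the new
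revelations a.a.s.\ spoil at most $\gamma n/2$ traps, and also
$2^Q2^{-T}\leq\gamma/2$. So Lemma~\ref{lem:trade} applies to the remaining
traps. Transposing two partners in the matching changes a cost by at most~2,
so by Azuma's inequality both costs in that lemma are a.a.s.\ within $o(n)$ of
their conditional means. Let $X$ be the least number of clauses of $F$
violated by an assignment that makes all committed literals True. Then
$X\geq\cost(K\wedge U)$. With \eqref{eq:convert} and Lemma~\ref{lem:long} we
find that for $c\geq c_k-\frac12(2\Lambda)^{-T}$, a.a.s.
\begin{equation}\label{eq:final}
X\geq a_0(2\Lambda)^{-6T}n-Y-o(n).
\end{equation}

It remains to bound~$Y$. Condition on $F$ and on everything that happened
before $W$ was drawn, assuming the a.a.s.\ properties above. Fix one clause of
$W$ and condition also on the others. Call a variable \emph{bad} if it lies in
a mantle component meeting more than $h$ clauses, or is within distance $R^*$
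of an edge revealed before $W$ was drawn, or is exceptional in our choice of
$\Delta$, or is within distance $R^*$ of a variable of another clause of~$W$.
For large $T$, each of these four classes has at most $\theta n/4$ members.

With probability $1-o(1)$ the variables of the fixed clause are more than
$R^*$ apart, and then every position whose variable is not bad is usable. So
the clause is rejected with probability at most $2^T\theta^{T-L}+o(1)$. Summing
over the clauses and using Markov's inequality, $Y\leq3\theta^{T-L}n$ with
conditional probability at least~$1/2$.

Since $\theta=\frac12(2\Lambda)^{-6}$ and $L$ does not depend on $T$, we may
fix $T$ so that $3\theta^{T-L}\leq\frac12a_0(2\Lambda)^{-6T}$. Put
\[
\delta=\min\bigl\{0.02,\ \tfrac12(2\Lambda)^{-T},\
\tfrac14a_0(2\Lambda)^{-6T}\bigr\}.
\]
By \eqref{eq:final}, the probability that both $X<\delta n$ and
$Y\leq3\theta^{T-L}n$ is $o(1)$. But $X$ does not depend on $W$, so this
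probability is at least $\frac12\Pr(X<\delta n)-o(1)$. Hence a.a.s.\
$X\geq\delta n$. \qed

\subsection{Proof of Theorem~\ref{thm:dp}}
As in \cite{ABM}, we show that the first descent of the search reaches a
formula that is unsatisfiable and hard to refute. Here $C$ denotes constants
depending only on~$k$.

Condition only on the mantle and the degrees of~$K$. When a variable is set,
expose each of its clauses that is not yet exposed. The other $k-1$ slots of
such a clause, its \emph{partner slots}, receive uniformly random unexposed
occurrences. This tells the rule all it can see. Follow the first descent
until $2\eps n$ variables are set or an empty clause appears. By (F2) we may
assume that any $2\eps n$ variables have total degree at most $\eps'n$, where
$\eps'\to0$ as $\eps\to0$. Degrees in $K$ are at most those in $F$, so we may
also assume $\sum_xe^{\deg x}\leq Cn$.

For a set $S$ of $s$ variables with total degree $D$, let $y(S)$ count the
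exposed clauses with at least two partner slots in~$S$, together with the
clauses that are never exposed and lie wholly in~$S$. A union bound over sets
of $j$ clauses gives
\[
\Pr(y(S)\geq j)\leq
\frac1{j!}\Bigl(\frac{C\eps'D^2}{n}+\frac{CD^3}{n^2}\Bigr)^j .
\]
We have $D^q\leq q^qe^D$ and $\sum_{|S|=s}e^D\leq(Cn)^s/s!$. So for
$j\in\{s-1,s\}$ with $j\geq1$, the expected number of $s$-sets with
$y(S)\geq j$ is at most $(Cn)^{s-j}\bigl((C\eps')^j+(Cs/n)^j\bigr)$. Hence
there is $\eta_1\leq\eta$, depending only on $k$, such that with probability
$1-O(\eps')-o(1)$ every nonempty $S$ with $|S|\leq\eta_1n$ satisfies
\begin{equation}\label{eq:hall}
y(S)<|S|,\qquad\text{and}\qquad y(S)<|S|-1\ \text{ if }|S|\geq\log^2n .
\end{equation}

Assume \eqref{eq:hall} and $2\eps<\eta_1$. At a node with no unit or empty
clause, $y(S)$ counts every reduced clause that lies in~$S$. Consider the
round that starts there, made of one free choice and the unit propagation it
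causes, and let $S$ be the set of variables it has set at some moment. Each
forced variable has its own forcing clause, so $y(S)\geq|S|-1$. An empty
clause would give $y(S)\geq|S|$. So no empty clause appears, and every round
sets fewer than $\log^2n$ variables.

The descent therefore reaches a node with no unit or empty clause, at which
between $\eps n$ and $2\eps n$ variables are set. Take $\delta$ from
Theorem~\ref{thm:heur} with $r=1$. Then the reduced formula $K'$ at this node
is a.a.s.\ unsatisfiable. The search below the node yields a tree-like
resolution refutation of $K'$, of size at most a constant times the number of
nodes visited.

We finish with the width method of Ben-Sasson and Wigderson~\cite{BW}. Put
$\eta_2=\eta_1/2k$. By \eqref{eq:hall} and Hall's theorem, every set of at
most $2\eta_2n$ clauses of $K'$ is satisfiable. So any refutation contains a
clause whose smallest implying set of clauses of $K'$ has size
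$m\in[\eta_2n,2\eta_2n]$. This clause contains every variable that occurs
exactly once in that set.

By Lemma~\ref{lem:sparse}(i), the $m$ original clauses span $v>(k-1)m/1.2$
variables. At least $2v-km\geq m/3$ of these occur exactly once, and at most
$2\eps n$ of them are set. For small $\eps$ the refutation thus has width at
least $\eta_2n/4$. A tree-like refutation of a $k$-CNF that requires width $w$
has size at least $2^{w-k}$~\cite{BW}. Take $\kappa=\eta_2/5$, and take $\eps$
so small that the error $O(\eps')$, even after conditioning on all clauses
being proper, is at most~$\zeta$. \qed

\section{A Differential Inequality and a First Moment}\label{sec:calc}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
We use a deletion estimate due to OpenAI~\cite{OAI} for $k=3$, which builds on
\cite{Car} and is proved for all $k\geq3$ by Panchenko~\cite[Lemma~5.3 and the
proof of Proposition~5.1, with $p=6/5$]{Pan}. Let $V(\alpha)$ be the cost of a
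Poisson$(\alpha n)$ number of random $k$-clauses. There is $C_*$, depending
only on $k$, such that for $\alpha<\alpha'\leq c_k+1$ and integers
$0\leq q\leq n$,
\[
\Pr(V(\alpha)>0)\leq\Pr(V(\alpha')>q)
+\frac{C_*}{\alpha'-\alpha}\Bigl(\frac qn\Bigr)^{1/6}.
\]
For $0<x\leq1$ take $\alpha=c_k+x/2$, $\alpha'=c_k+x$ and
$q=\lfloor(x/4C_*)^6n\rfloor$, where we may assume $C_*\geq1$. This gives
\begin{equation}\label{eq:poly}
\E V(c_k+x)\geq\tfrac12(x/4C_*)^6n-o(n).
\end{equation}

Put $\Lambda=k(c_k+1)+1$ and $w=\lfloor\sqrt n\rfloor$. For $\alpha\leq c_k+1$
and $u\leq2^{-T}$, let $H$ consist of Poisson$(\alpha n)$ random $k$-clauses,
Poisson$(un)$ random $T$-clauses, and $J$ random 2-clauses, where $J$ is
uniform on $\{0,\dots,w-1\}$. Let $f(\alpha,u)=\E\cost(H)/n$, and let $b$ be
the fraction of the $2n$ literals that are False in every optimal assignment
of~$H$. A new random $j$-clause raises the cost with conditional probability
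$b^j$. Hence
\[
\frac{\partial f}{\partial\alpha}=\E b^k,\qquad
\frac{\partial f}{\partial u}=\E b^T .
\]

We compare these by deleting a variable and treating its clauses as shorter
random clauses, a device used in \cite{AM,Car}. If the literal $x$ is False in
every optimal assignment, then setting it True gives a cost greater than that
of the clauses avoiding its variable. With probability $1-o(1)$, this variable
lies in no 2-clause and occurs in no clause twice. The clauses containing
$\bar x$ then each keep at least two independent uniform literals. (This is
where $k\geq3$ is needed.) Their number $D$ is Poisson with mean at most
$(k\alpha+Tu)/2\leq\Lambda/2$, and is independent of the other clauses.

Let $g(j)$ be the expected cost of the $k$- and $T$-clauses avoiding the
variable, together with $j$ random 2-clauses avoiding it. Then $g$ is
nondecreasing and 1-Lipschitz. For $j\leq w$ it is within $O(1)$ of the
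expected cost of $H$ with $J$ replaced by~$j$, so
$(g(w)-g(0))/w=\E b^2+o(1)$. Therefore
\begin{align*}
\E b&\leq\E\bigl[g(J+D)-g(J)\bigr]+o(1)
=\frac1w\,\E\sum_{i=0}^{D-1}\bigl(g(w+i)-g(i)\bigr)+o(1)\\
&\leq\E D\cdot\frac{g(w)-g(0)}{w}+\frac{\E D^2}{w}+o(1)
\leq\frac\Lambda2\,\E b^2+o(1).
\end{align*}
Considering the cases $\Lambda b\leq1$ and $\Lambda b>1$ shows that
$\Lambda b^2\leq b+\Lambda^Tb^T$. It follows that
$\E b\leq\Lambda^T\E b^T+o(1)$, and so, uniformly in $\alpha$ and $u$,
\[
\frac{\partial f}{\partial\alpha}\leq
\Lambda^T\frac{\partial f}{\partial u}+o(1).
\]
Integrating along a line gives $f(c,2^{-T})\geq f(c+(2\Lambda)^{-T},0)-o(1)$.
Now apply \eqref{eq:poly} with
$x=c+(2\Lambda)^{-T}-c_k\geq\frac12(2\Lambda)^{-T}$. Removing the 2-clauses and
fixing the numbers of the other clauses changes the expected cost by
$O(\sqrt n)$, and the cost is concentrated by Azuma's inequality. So
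$a_0=\frac14(8C_*)^{-6}$ will do.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Consider either $F$ or $K$. Write $N$ and $M$ for its numbers of variables and
clauses, and $\lambda=kM/2N\geq1.73k$ for its mean literal degree. Fix $V$ with
$|V|=s\leq\eta n$. A \emph{pattern} is a set of slots, at least two in each
clause that it meets, with a literal of $V$ assigned to each. Write $t$ for its
number of slots. Its \emph{excess} is $t$ minus the number of clauses met. The
$V$-slots of the clauses with $j_C\geq2$ form a pattern with excess $\ex(V)$
and with $t\leq2\ex(V)$.

Put $z=N/((k-1)\lambda s)$, which is at least 1 for small~$\eta$. Summing over
the patterns with excess at least $x$,
\begin{equation}\label{eq:patterns}
\sum(2N)^{-t}\leq
z^{-x}\Bigl(1+\sum_{j\geq2}\binom kj\Bigl(\frac sN\Bigr)^jz^{j-1}\Bigr)^M
\leq\Bigl(\frac{(k-1)\lambda s}{N}\Bigr)^xe^{1.07s}.
\end{equation}
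For the last step, the term $j=2$ equals $s/M$, and consecutive terms have
ratio at most $1/(3\lambda)<0.065$.

(i) In $F$ a pattern is present with probability $(2n)^{-t}$. Multiply
\eqref{eq:patterns}, with $x=1.2s$, by $\binom ns$. The result is at most
$(C(s/n)^{0.2})^s$, whose sum over $1\leq s\leq\eta n$ is $o(1)$ for
small~$\eta$. In what follows we may therefore assume $t\leq3s$.

(ii) Put $s'=s-\lfloor\xi n\rfloor$. Choose $s'$ variables of $V$, and one
literal of each. We bound the probability that a given pattern is present in
$K$ and that the chosen literals occur nowhere else. Suppose the pattern uses
the literal $a$ exactly $t_a$ times. Given the degrees $d_a$, it is present
with probability $\prod_a(d_a)_{t_a}/(kM)_t$, in falling-factorial notation.
For a Poisson$(\mu)$ variable $d$ conditioned to be positive,
\[
\E\,(d)_j\leq\frac{\mu^j}{1-e^{-\mu}},\qquad
\E\bigl[(d)_j\mathbf 1_{d=j}\bigr]\leq\frac{\mu^je^{-\mu}}{1-e^{-\mu}} .
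\]
Also $\lambda=\mu/(1-e^{-\mu})+o(1)$ exceeds $\mu$ by a constant, so
$(kM)_t\geq(2N\mu)^t$ for small~$\eta$. By (F1), the probability in question is
at most
\[
e^{o(n)}\,e^{-\mu s'}(1-e^{-\mu})^{-2s}(2N)^{-t}.
\]
Sum this over patterns, using \eqref{eq:patterns} with $x=s'$, and over the at
most $(eN/s)^s\binom s{s'}2^s$ choices of $V$ and of literals. For
$s\geq\sigma n$ the total is at most $\rho^se^{(\xi^*+o(1))n}$, where
$\xi^*\to0$ as $\xi\to0$ for fixed $\sigma$, and
\[
\rho=\frac{2e^{2.07}(k-1)\mu e^{-\mu}}{(1-e^{-\mu})^3}.
\]
Subject to $\mu\geq1.73k$, this is largest at $k=3$ and $\mu=5.19$, where it
is less than $15.85\times0.0579\times1.017<0.94$. Any sufficiently small $\xi$
now gives~(ii).

(iii) Call a set $V$ of variables \emph{closed} if it is connected through the
clauses of $F$ and all its variables are tied in~$F$. Then $\ex(V)\geq s-1$.
For $s\leq n^{1/3}$, a given pattern is present in $F$, with $s$ chosen
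literals occurring nowhere else, with probability
$(1+o(1))(2n)^{-t}e^{-\lambda s}$. The calculation in (ii) shows that the
expected number of closed $s$-sets with $t\leq 3s$ is $O(n\,0.94^s)$. In
particular, a.a.s.\ no closed set has size between $\log^2n$ and $n^{1/3}$.

List the mantle variables in the order in which the pure-literal rule removes
them. Each has a literal all of whose clauses contain an earlier variable. So
every component of every initial segment of the list is closed. A.a.s.\ all
degrees are at most $\log n$, so adding one variable merges at most $k\log n$
components, which cannot jump the gap just found. Thus all mantle components
are closed sets of size less than $\log^2n$.

For fixed $s$, the number of closed $s$-sets is a local statistic, and is
concentrated. Markov's inequality controls the contribution of large~$s$.
Hence a.a.s.\ at most $Cn\sum_{s>h'}s\,0.94^s$ variables lie in components with
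more than $h'$ variables. Choose $h'$ to make this at most $\sigma n/2$. A
smaller component that meets more than $h$ clauses contains a variable of
degree greater than $h/h'$. For large $h$, such components hold at most
$\sigma n/2$ variables, by (F2).
\end{proof}

\end{document}
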